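# Optimal Actions in Conditional Distributionally Robust Learning from Noisy Labels: Many Classes, Nonconvex Losses, and Whole Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional distributionally robust optimization (CDRO) protects a classifier against errors in the estimated posterior of the true label. Guo, Yi and Wang found its optimal action at one data point, for two classes under a convex or concave loss and for more classes under the linear loss. We determine the optimal action for any number of classes and every loss with finitely many changes of curvature, including the clipped cross-entropy used in their experiments. The result allows the annotations of an instance to be random. It expresses the robust problem through non-robust convex problems whose weights do not depend on the loss. Two NP-hardness results show that the search over these problems cannot in general be made polynomial unless P = NP. We also reduce the empirical robust problem, for any sample size, to one scalar and separate problems for the instances, and solve it in closed form for the linear loss. Finally, we give a necessary and sufficient condition for a hard pseudo-label to be optimal under any metric on the labels.

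## 1 Introduction

Crowdsourced labels are noisy, and many learning methods replace them by an estimated posterior of the true label. Since that estimate can be misspecified, Guo, Yi and Wang [1] minimize the worst-case risk over a Wasserstein ball around it. Their algorithm rests on an analytical solution for one data point under the loss $\mathcal T(\psi_y)$, where $\psi_y$ is the probability predicted for label $y$. Their Theorem 3.1 treats two classes with a bounded, twice differentiable $\mathcal T$ that is convex or concave. Their Theorem 3.2 treats more classes with $\mathcal T(t)=1-t$. Their experiments, however, involve up to 100 classes, a clipped cross-entropy that is neither convex nor concave, and a budget shared by the whole sample.

Earlier work supplies tools for convex losses. Clipped least favorable distributions go back to robust testing [2], and minimax prediction is dual to the maximization of a generalized entropy [3]. A total variation ball has a flattest element in the majorization order [4, 5]. So does the core of a supermodular function, and this element is found by a peeling procedure [6, 7]. Vu, Destercke and Pichon [8] recently studied the computation of maximum entropy over such cores. The convex case of our main theorem can be assembled from these results. For nonconvex losses the duality with entropy fails (Section 4), and they no longer identify the optimal action.

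We make three contributions. (1) We solve the conditional problem for all losses with finitely many convex or concave pieces, and establish limits on its computation (Theorems 3.1 and 3.3). Both optimal-action theorems of [1] are special cases. (2) We derive the exact pseudo-label test for any label metric, and show that only the discrete metric always admits a least favorable distribution common to all convex losses (Theorem 3.4). (3) We extend the solution from one data point to the whole sample (Theorem 3.5). As a by-product, we remove the radius-dependent term from the generalization bound of [1]. All proofs are in Appendix A.

**Notations.** Let $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$, and let $\Delta$ be the set of probability vectors on $[K]$. We write $Q(A)=\sum_{j\in A}Q_j$ and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. The indicator vector of $A$ is $\mathbf 1_A$, and $u_A=\mathbf 1_A/|A|$. We abbreviate $u=u_{[K]}$ and $e_k=u_{\{k\}}$. Scalar functions act on vectors coordinatewise. We set $0\cdot\infty=0$ and $\min\emptyset=\infty$.

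## 2 Proposed Framework

### 2.1 Problem Formulation

There are $K\ge2$ classes. An observation $Z=(\mathbf X,\widetilde{\mathbf Y})$ consists of an instance and its annotations, and $P_Z\in\Delta$ is a given reference posterior. The loss of an action $\psi\in\Delta$ at label $j$ is $\mathcal T(\psi_j)$. Throughout, $\mathcal T:[0,1]\to[0,\infty]$ is continuous, nonincreasing, and finite on $(0,1]$.

Let $\Gamma_\epsilon(P)$ be the $p$-Wasserstein ball of radius $\epsilon$ around $P$. Except in Theorem 3.4, the cost is $c(i,j)=\kappa\mathbf 1(i\ne j)$, as in [1]. Then
$$\Gamma_\epsilon(P)=\{Q\in\Delta:\mathrm{TV}(Q,P)\le\varrho\},\qquad \varrho=\epsilon^p/\kappa^p .$$
We assume $0<\varrho<1$, since $u$ is optimal when $\varrho\ge1$.

For a classifier $\psi(\cdot)$, let $\ell_j$ be its loss at $\mathbf X$ and label $j$, and let $\bar\ell=\max_j\ell_j$. The robust risk of [1] and its relaxation are
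$$\mathsf R_\epsilon(\psi)=\mathbb E\max_{Q\in\Gamma_\epsilon(P_Z)}\langle Q,\ell\rangle,\tag{1}$$
$$\mathfrak R_\epsilon(\psi)=\inf_{\lambda\ge0}\Big\{\lambda\varrho+\mathbb E\sum_jP_{Z,j}\max(\ell_j,\bar\ell-\lambda)\Big\}.\tag{2}$$
Here $\lambda=\gamma\kappa^p$ in their notation. Replacing $\mathbb E$ in (2) by the average over $n$ independent observations gives $\widehat{\mathfrak R}_\epsilon$.

A classifier sees the instance but not its annotations. Given $\mathbf X=\mathbf x$, let the annotation vector equal $a$ with probability $\pi_a$, and let $P^a$ be the corresponding reference. Minimizing (1) over all classifiers amounts to solving, at each $\mathbf x$,
$$V=\min_{\psi\in\Delta}r(\psi),\qquad r(\psi)=\sum_a\pi_a\max_{Q\in\Gamma_\epsilon(P^a)}\langle Q,\mathcal T(\psi)\rangle .\tag{3}$$
The minimum exists by lower semicontinuity. The *single data point* problem of [1] is the case of one reference $P$.

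### 2.2 Set-Function Form of the Robust Risk

Define
$$v([K])=1,\qquad v(A)=\sum_a\pi_a\{P^a(A)-\varrho\}_+\quad\text{for }A\subsetneq[K].$$
The next proposition is the classical Choquet representation for total variation neighborhoods (cf. [2]), averaged over the annotations.

**Proposition 2.1.** *The function $v$ is nondecreasing and supermodular, that is, $v(A\cup B)+v(A\cap B)\ge v(A)+v(B)$. If $\psi_{\sigma(1)}\ge\dots\ge\psi_{\sigma(K)}$ and $S_k=\sigma([k])$, then*
$$r(\psi)=\sum_{k=1}^K\{v(S_k)-v(S_{k-1})\}\,\mathcal T(\psi_{\sigma(k)}).\tag{4}$$

### 2.3 Generalization Bound

A similar decomposition into level sets applies to (2).

**Proposition 2.2.** *Fix a classifier whose losses lie in $[0,M]$, and let $0<\eta<1$. With probability at least $1-\eta$, simultaneously for all $\epsilon$, $p$ and $\kappa$,*
$$|\mathfrak R_\epsilon(\psi)-\widehat{\mathfrak R}_\epsilon(\psi)|\le M\sqrt{\frac{\log(4/\eta)}{2n}} .$$

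Theorem 2.2 of [1], proved by the method of [9], concerns one radius. It has $\log(1/\eta)$ in place of $\log(4/\eta)$ and an additional term of order $\epsilon^{1-p}n^{-1/2}$. See [10] for improved radius dependence when features, rather than labels, are perturbed.

## 3 Optimal Actions and Their Computation

Section 3.1 solves (3). Section 3.2 considers other label metrics, and Section 3.3 minimizes $\widehat{\mathfrak R}_\epsilon$.

### 3.1 Optimal Solution for a Single Instance

A *chain* $\mathbf A$ is a sequence $\emptyset=A_0\subseteq\dots\subseteq A_m=[K]$. Its *layers* are the sets $L_i=A_i\setminus A_{i-1}$. We apply the peeling procedure of [6, 7] inside each layer.

**Definition 3.1 (flat vector).** For each $i$, start from $B=A_{i-1}$. While $B\ne A_i$, choose a largest nonempty $D\subseteq A_i\setminus B$ maximizing
$$\{v(B\cup D)-v(B)\}/|D|.$$
Assign this ratio to every class in $D$, and replace $B$ by $B\cup D$. The resulting vector is $Q^{\mathbf A}$. For $m=1$ we denote it by $Q^\star$.

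Lemma A.1 shows that $Q^{\mathbf A}$ is a uniquely determined probability vector. It does not involve $\mathcal T$.

Let $\mathbf I=(I_1,\dots,I_m)$ be a list of closed intervals, possibly single points, on each of which $\mathcal T$ is convex, with $\min I_i\ge\max I_{i+1}$. Put
$$N(\mathbf I,\mathbf A)=\min\Big\{\sum_jQ^{\mathbf A}_j\,\mathcal T(\psi_j):\ \sum_j\psi_j=1,\ \ \psi_j\in I_i\text{ for }j\in L_i\Big\}.\tag{5}$$
This is a separable convex problem with one coupling constraint and no adversary. A minimizer is *ordered* if $Q^{\mathbf A}_j\ge Q^{\mathbf A}_k$ implies $\psi_j\ge\psi_k$ for $j,k$ in the same layer.

We say that $\mathcal T$ has *finitely many pieces* if $[0,1]$ can be cut into finitely many closed intervals, on each of which $\mathcal T$ is convex or concave. Affine pieces are counted as convex. For $t\in[0,1]$, let $\mathbf I(t)$ list the following in decreasing order:

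- the convex pieces;
- the endpoints of concave pieces that lie in no convex piece;
- the point $t$, if it lies strictly inside a concave piece.

**Theorem 3.1 (Optimal Action: General Case).** *Let $K\ge2$, and let the references $P^a$ and the probabilities $\pi_a$ be arbitrary.*

*(a) If $\mathcal T$ has finitely many pieces, then*
$$V=\min_{t\in[0,1]}\ \min_{\mathbf A}\ N(\mathbf I(t),\mathbf A),$$
*where $\mathbf A$ ranges over chains with one layer for each member of $\mathbf I(t)$. For a minimizing pair, (5) has an ordered minimizer, and every ordered minimizer solves (3). If there is no concave piece, $t$ plays no role.*

*(b) If $\mathcal T$ is convex, then every ordered minimizer of $\langle Q^\star,\mathcal T(\psi)\rangle$ over $\Delta$ solves (3). In particular, the following actions are optimal:*
$$\psi^\star=Q^\star\ \text{ for }\mathcal T(t)=-\log t,\qquad \psi^\star_j\propto(Q^\star_j)^{1/(1-q)}\ \text{ for }\mathcal T(t)=\frac{1-t^q}{q},\ 0<q<1 .$$

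*(c) If $\mathcal T$ is concave, then $u_A$ solves (3) for every nonempty $A$ maximizing $v(A)\{\mathcal T(0)-\mathcal T(1/|A|)\}$.*

For one reference the flat vectors are explicit. If $0<s<\mathrm{TV}(P,u)$, let $a<1/K<b$ solve $\sum_j(a-P_j)_+=\sum_j(P_j-b)_+=s$, and set
$$\mathrm{clip}_s(P)_j=\min\{\max(P_j,a),b\}.$$
Set $\mathrm{clip}_0(P)=P$, and $\mathrm{clip}_s(P)=u$ for $s\ge\mathrm{TV}(P,u)$. This is the flattest approximation of [4, 5].

**Corollary 3.2 (Optimal Action for a Single Data Point).** *Suppose there is one reference, with $P_1\ge\dots\ge P_K$.*

*(a) In Theorem 3.1(a), only the $\binom{K+m-1}{m-1}$ chains of initial segments $[k]$ are needed, where $m$ is the length of the list. On each layer, $Q^{\mathbf A}$ consists of the slopes of the least concave majorant of $k\mapsto v([k])$, $|A_{i-1}|\le k\le|A_i|$.*

*(b) In Theorem 3.1(b), $Q^\star=\mathrm{clip}_\varrho(P)$.*

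*(c) In Theorem 3.1(c), only the sets $A=[k]$ are needed.*

**Remark 3.1.** For $K=2$, part (b) gives $Q^\star_1=\max(P_1-\varrho,1/2)$, and part (c) compares $(P_1-\varrho)_+\{\mathcal T(0)-\mathcal T(1)\}$ with $\mathcal T(0)-\mathcal T(1/2)$. These give the thresholds of [1, Theorem 3.1]. For $\mathcal T(t)=1-t$, part (c) maximizes $v([k])/k$, which is [1, Theorem 3.2].

**Remark 3.2.** The loss used in the experiments of [1] is $\mathcal T(t)=-\log\min\{\max(t,\delta),1-\delta\}$, with $\delta=0.01$. It is convex on $[\delta,1]$ and on $[0,\delta]$. Its optimal action at a single data point is therefore the best of at most $K+1$ candidates.

The vector $Q^\star$ can be computed in polynomial time by submodular minimization [6, 8]. This handles the losses $(1-t^q)/q$ for $0<q\le1$. The next theorem shows that $q=1$ is the exact boundary. It also shows that the dependence on $m$ in Corollary 3.2(a) reflects a real difficulty.

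**Theorem 3.3 (Computational Limits).** *Fix a rational $\varrho\in(0,1)$.*

*(a) For every fixed rational $q>1$, finding a minimizer of (3) with $\mathcal T(t)=(1-t^q)/q$ is NP-hard. This holds with at most $K$ references, and hence with one annotator.*

*(b) If a piecewise linear $\mathcal T$ is part of the input, computing $V$ is NP-hard even for a single data point.*

By Theorem 3.1(c), part (a) concerns the maximization of $v(A)/|A|^q$. Kawase and Miyauchi [11] proved hardness of a related graph problem, with a convex denominator that depends on the input.

### 3.2 Robust Pseudo-Labels under a General Metric

The pseudo-label rule of [1] is motivated by the cases where a vertex $e_k$ is optimal. We characterize these cases for any metric $c$ on $[K]$. Let $d_k=\min_{j\ne k}c(k,j)$, let $\mathcal N_k$ be the set of labels attaining this minimum, and let $\mu_k=(\epsilon/d_k)^p$. Write $H_{\mathcal T}(Q)=\min_{\psi\in\Delta}\langle Q,\mathcal T(\psi)\rangle$.

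**Theorem 3.4 (General Metric).** *Consider a single data point, any metric $c$, and any $p\ge1$.*

*(a) Let $\mathcal T$ be finite, convex and differentiable on $[0,1]$, with $\mathcal T'(0)<0$, and let $\epsilon>0$. Then $e_k$ is optimal if and only if*
$$\frac{\mathcal T'(1)}{\mathcal T'(0)}\,(P_k-\mu_k)\ \ge\ \max\Big\{\max_{j\ne k}P_j,\ \frac{P(\mathcal N_k)+\mu_k}{|\mathcal N_k|}\Big\}.\tag{6}$$

*(b) Let $K\ge3$. Every ball $\Gamma_\epsilon(P)$ has an element that maximizes $H_{\mathcal T}$ over the ball for all convex $\mathcal T$ at once if and only if $c$ is constant off the diagonal.*

**Remark 3.3.** For the discrete metric and the linear loss, (6) reads $P_k-\varrho\ge\max(\max_{j\ne k}P_j,1/K)$. This is the sufficient condition in [1, Remark 3.6].

### 3.3 Optimal Solution for the Whole Sample

Let $\mathbf x_i$ be the distinct instances in the sample and $\omega_i$ their relative frequencies. Let $\bar P_i$ be the average reference among the observations with instance $\mathbf x_i$. Put $\mathrm{osc}(\psi)=\mathcal T(\min_j\psi_j)-\mathcal T(\max_j\psi_j)$ and
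$$\phi_i(\lambda)=\min\{\langle\bar P_i,\mathcal T(\psi)\rangle:\ \psi\in\Delta,\ \mathrm{osc}(\psi)\le\lambda\}.\tag{7}$$
Identity (8) below is in the spirit of the known links between Wasserstein robustness and Lipschitz regularization [12].

**Theorem 3.5 (Optimal Classifier for Any Sample Size).** *For every $\mathcal T$, the minimum over all classifiers satisfies*
$$\min_\psi\widehat{\mathfrak R}_\epsilon(\psi)=\min_{\lambda\ge0}\Big\{\lambda\varrho+\sum_i\omega_i\phi_i(\lambda)\Big\}.\tag{8}$$
*Minimizers of (7) at an optimal $\lambda$ form an optimal classifier. Moreover:*

*(a) Let $\mathcal T$ be strictly convex. For $0\le s\le\mathrm{TV}(\bar P_i,u)$, let $\psi_i^s$ minimize $\langle\mathrm{clip}_s(\bar P_i),\mathcal T(\psi)\rangle$ over $\Delta$. Set $s_i=0$ if $\mathrm{osc}(\psi_i^0)\le\lambda$. Otherwise there is an $s_i$ with $\mathrm{osc}(\psi_i^{s_i})=\lambda$. Then $\psi_i^{s_i}$ solves (7). If $\sum_i\omega_is_i=\varrho$, then $\lambda$ is optimal.*

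*(b) If $\mathcal T$ is concave and strictly decreasing, then (7) has a minimizer with at most two distinct positive entries.*

*(c) Let $\mathcal T(t)=1-t$. Let $A_{i,k}$ consist of those among the $k$ most probable classes of $\bar P_i$ whose probability exceeds $1/K$, and put*
$$G_k=\sum_i\omega_i\{\bar P_i(A_{i,k})-|A_{i,k}|/K\}.$$
*The minimum in (8) equals $1-1/K-\max_{k\in[K-1]}(G_k-\varrho)_+/k$. If $G_k\le\varrho$ for all $k$, the constant classifier $u$ is optimal. Otherwise, for a maximizing $k$, an optimal classifier is*
$$\psi^\star(\mathbf x_i)=\frac1k\mathbf 1_{A_{i,k}}+\Big(1-\frac{|A_{i,k}|}k\Big)u .$$

**Remark 3.4.** For the cross-entropy, part (a) clips each $\bar P_i$ until its largest and smallest entries have ratio at most $e^\lambda$. The shared budget thus caps confident predictions and leaves uncertain ones unchanged. For the linear loss and $K=2$, part (c) either outputs the more probable label at every untied instance or outputs $u$ everywhere. The selective abstention seen at a single data point does not carry over to this solution.

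## 4 Numerical Illustrations

**Dependence on the loss.** Take $P=(0.5,0.3,0.15,0.05)$ and $\varrho=0.25$. The cross-entropy action is $Q^\star=(0.275,0.275,0.225,0.225)$.

Now clip the loss at $\delta=0.2$. The chain with $A_1=\emptyset$ is infeasible. For $A_1=[k]$, $k=1,\dots,4$, the values of (5) are approximately $1.263$, $1.105$, $1.228$ and $1.381$. The optimal action becomes $(0.5,0.5,0,0)$, although the two losses agree near $Q^\star$.

For $\mathcal T(t)=1-t^2$ the optimal action is $e_1$, and $V=0.75$. The maximum of $H_{\mathcal T}$ over the ball is only $0.725$, so the duality with entropy fails.

**Random annotations.** Let the references $(0,1,0)$ and $(0.68,0,0.32)$ have probabilities $0.4$ and $0.6$, and let $\varrho=0.1$. Their mean $(0.408,0.4,0.192)$ favors class 1, whereas $Q^\star=(0.348,0.36,0.292)$ favors class 2. Hence (3) cannot be solved by averaging the references first.

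## 5 Conclusion

For losses with finitely many pieces, the optimal CDRO action is obtained by dividing the classes into layers and solving a non-robust problem with flattened weights. Convex losses need one layer, and a single data point needs only layers that follow the order of the reference. In the relaxed empirical problem, the instances interact through one bound on the oscillation of the loss.

**Limitations and Extensions.** As in the optimal-action theorems of [1], the actions are not restricted to a parametric model. For nonconvex losses, the scalar searches over $t$ and $\lambda$ need not be convex. For general metrics we characterize only the optimality of vertices. We have not tested the resulting pseudo-labels in training.

## References

[1] H. Guo, G. Y. Yi and B. Wang. Learning from noisy labels via conditional distributionally robust optimization. *NeurIPS*, 2024. arXiv:2411.17113.

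[2] P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1973. See also P. J. Huber, A robust version of the probability ratio test, *Annals of Mathematical Statistics*, 1965.

[3] P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004.

[4] M. Horodecki, J. Oppenheim and C. Sparaciari. Approximate majorization. arXiv:1706.05264, 2017.

[5] E. P. Hanson and N. Datta. Maximum and minimum entropy states yielding local continuity bounds. arXiv:1706.02212, 2017.

[6] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 1980.

[7] B. Dutta and D. Ray. A concept of egalitarianism under participation constraints. *Econometrica*, 1989.

[8] T.-A. Vu, S. Destercke and F. Pichon. Upper entropy for 2-monotone lower probabilities. arXiv:2603.23558, 2026.

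[9] J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.

[10] J. Birrell and X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.

[11] Y. Kawase and A. Miyauchi. The densest subgraph problem with a convex/concave size function. arXiv:1703.03603, 2017.

[12] S. Shafieezadeh-Abadeh, D. Kuhn and P. Mohajerin Esfahani. Regularization via mass transportation. *Journal of Machine Learning Research*, 2019.

[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[14] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[15] R. J. Hillestad and S. E. Jacobsen. Linear programs with an additional reverse convex constraint. *Applied Mathematics and Optimization*, 1980.

---

# SUPPLEMENTARY MATERIAL

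## A Technical Details

### A.1 Proof of Proposition 2.1 and Preliminaries about Flat Vectors

Monotonicity of $v$ is clear. By convexity of $x\mapsto(x-\varrho)_+$, the increment of $\{P^a(A)-\varrho\}_+$ on adding a class $j\notin A$ is nondecreasing in $A$. Raising the value at $[K]$ to $1$ increases only the increment at $A=[K]\setminus\{j\}$. Hence $v$ is supermodular.

If some loss is infinite, both sides of (4) are infinite, because the last coefficient is at least $\varrho$. Otherwise let $\delta_k=\mathcal T(\psi_{\sigma(k+1)})-\mathcal T(\psi_{\sigma(k)})\ge0$. Summation by parts gives, for every $Q\in\Delta$,
$$\langle Q,\mathcal T(\psi)\rangle=\mathcal T(\psi_{\sigma(K)})-\sum_{k<K}Q(S_k)\,\delta_k.\tag{A1}$$
Every $Q\in\Gamma_\epsilon(P^a)$ has $Q(S_k)\ge\{P^a(S_k)-\varrho\}_+$. Equality holds for all $k<K$ at once if we remove mass from $\sigma(1),\dots,\sigma(K-1)$ in turn, up to a total of $\varrho$, and put it on $\sigma(K)$. Averaging over $a$ gives
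$$r(\psi)=\mathcal T(\psi_{\sigma(K)})-\sum_{k<K}v(S_k)\,\delta_k,\tag{A2}$$
which is (4). ∎

**Lemma A.1.** *The vector $Q=Q^{\mathbf A}$ is the only probability vector such that, for every $i$:*

- *(F1) $Q(B)\ge v(B)$ whenever $A_{i-1}\subseteq B\subseteq A_i$;*
- *(F2) $Q(B)=v(B)$ whenever $B=A_{i-1}\cup\{j\in L_i:Q_j\ge s\}$ for some $s$.*

*Moreover, $Q$ is positive on the last nonempty layer.*

*Proof.* Let $A_{i-1}=B_0\subset\dots\subset B_h=A_i$ be the sets visited in layer $i$, and let $\beta_1,\dots,\beta_h\ge0$ be the assigned values. We have $\beta_{l+1}<\beta_l$, since otherwise $B_{l+1}\setminus B_{l-1}$ would have been a larger maximizer. Telescoping over the steps and layers gives $Q(B_l)=v(B_l)$. This proves (F2) and $Q\in\Delta$.

For $B$ as in (F1), supermodularity and the choice of $\beta_l$ give
$$v(B\cap B_l)-v(B\cap B_{l-1})\le v\big((B\cap B_l)\cup B_{l-1}\big)-v(B_{l-1})\le\beta_l\,|B\cap(B_l\setminus B_{l-1})|.$$
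Summing over $l$ proves (F1). The very last value assigned is the smallest in its layer. It is at least $\varrho/K$, because $v\le1-\varrho$ on proper subsets of $[K]$.

Suppose $Q'$ also satisfies (F1) and (F2). Both vectors give mass $v(A_{i-1})$ to $A_{i-1}$, so
$$\sum_{j\in L_i}Q'_jQ_j=\int_0^\infty Q'(\{j\in L_i:Q_j\ge s\})\,ds\ \ge\ \sum_{j\in L_i}Q_j^2 .$$
Adding the same inequality with the roles exchanged shows that $Q'=Q$ on $L_i$. ∎

### A.2 Proof of Proposition 2.2

Draw $Y$ from $P_Z$, and put $\alpha=\bar\ell-\ell_Y\in[0,\bar\ell]$ and $G(s)=\mathbb P(\alpha>s)$. As $G$ is nonincreasing,
$$\mathfrak R_\epsilon=\mathbb E\ell_Y+\inf_{\lambda\ge0}\Big\{\lambda\varrho+\int_\lambda^\infty G(s)\,ds\Big\}=\mathbb E\ell_Y+\int_0^M\min\{\varrho,G(s)\}\,ds .$$
Since $\ell_Y=\int_0^M\mathbf 1(\alpha\le s<\bar\ell)\,ds$, this becomes
$$\mathfrak R_\epsilon=\int_0^M\min\{\varrho+\mathbb P(\alpha\le s<\bar\ell),\ \mathbb P(s<\bar\ell)\}\,ds .$$
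The same identity holds under the empirical law of $Z$. Each of the two probabilities is the mean of a $[0,1]$-valued function of $Z$. Let $U_s$ and $U'_s$ be the errors of their sample averages. For all $\varrho$,
$$|\mathfrak R_\epsilon-\widehat{\mathfrak R}_\epsilon|\le W:=\int_0^M\max(|U_s|,|U'_s|)\,ds.$$
For $\theta>0$, Jensen's inequality and Hoeffding's lemma give
$$\mathbb Ee^{\theta W/M}\le\frac1M\int_0^M\mathbb E\big(e^{\theta U_s}+e^{-\theta U_s}+e^{\theta U'_s}+e^{-\theta U'_s}\big)\,ds\le4e^{\theta^2/(8n)}.$$
Markov's inequality with $\theta=4nx$ yields $\mathbb P(W>Mx)\le4e^{-2nx^2}$. ∎

### A.3 Proof of Theorem 3.1

**Step 1: The minimum of $r$ over the feasible set of (5) is $N(\mathbf I,\mathbf A)$.**

Write $Q=Q^{\mathbf A}$, and let $\psi$ be feasible. We can sort $\psi$ by listing $L_1,L_2,\dots$ in turn. Each $S_k$ then lies between two consecutive sets of the chain. By (A1), (A2) and (F1),
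$$r(\psi)\ge\langle Q,\mathcal T(\psi)\rangle\ge N(\mathbf I,\mathbf A).$$
This also holds if some loss is infinite, since then $r(\psi)=\infty$.

Now suppose $N(\mathbf I,\mathbf A)<\infty$, and take a minimizer of (5). Its losses are all finite, because its smallest coordinate occurs in the last nonempty layer, where $Q>0$. Rearrange its coordinates within each layer to follow the order of $Q$. Then average the coordinates over each group of classes with the same layer and the same value of $Q$. Both operations preserve feasibility. Neither increases the objective, by monotonicity of $\mathcal T$ and by its convexity on $I_i$, respectively. Hence an ordered minimizer exists.

Any ordered minimizer $\psi$ is sorted by listing the layers in turn, each in decreasing order of $Q$. For this ordering, $\delta_k>0$ only if $S_k$ is one of the sets in (F2). Thus (A1) and (A2) agree, and $r(\psi)=N(\mathbf I,\mathbf A)$.

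**Step 2: Some minimizer of $r$ takes at most one value strictly inside the concave pieces.**

Choose a minimizer with the fewest such values. Suppose it has two of them, $s$ and $s'$, with multiplicities $\nu$ and $\nu'$. Replace them by $s+\theta/\nu$ and $s'-\theta/\nu'$, which preserves the sum of the coordinates. Move $\theta$ away from $0$ in each direction until a moving value meets an endpoint of its piece or another coordinate value. This defines an interval $[\theta_-,\theta_+]$ with $0$ in its interior.

A single permutation sorts all these vectors, and the coefficients in (4) are nonnegative. So $r$ is concave in $\theta$. It has an interior minimum and is therefore constant. The vector at $\theta_+$ is a minimizer with fewer values strictly inside concave pieces, a contradiction.

**Step 3: Parts (a) and (b).**

Step 1 gives $V\le N(\mathbf I(t),\mathbf A)$ for every pair $(t,\mathbf A)$. For some $t$, the list $\mathbf I(t)$ covers all coordinates of the minimizer from Step 2. Assign each class to the first member of the list that contains its coordinate. This defines a chain for which that minimizer is feasible in (5), so $V\ge N(\mathbf I(t),\mathbf A)$. Together with Step 1, this proves (a).

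Part (b) is the case $\mathbf I=([0,1])$. The two formulas follow from Gibbs' inequality and Hölder's inequality.

**Step 4: Part (c).**

The vectors sorted by a given $\sigma$ form a simplex with vertices $u_{S_1},\dots,u_{S_K}$. By (4), $r$ is concave on this simplex, so
$$r(\psi)\ge\min_kr(u_{S_k}).\tag{A3}$$
Finally, (4) gives $r(u_A)=\mathcal T(0)-v(A)\{\mathcal T(0)-\mathcal T(1/|A|)\}$. ∎

### A.4 Proof of Corollary 3.2

Among sets of size $k$, the segment $[k]$ maximizes $v$. This proves (c). By (A2), it also shows that sorting an action into decreasing order does not increase $r$. If we sort the minimizer from Step 2, the chain in Step 3 consists of initial segments.

When peeling starts from an initial segment, the next classes in order form a best set $D$ of each size. Each step therefore selects the largest slope from the current point of the graph of $k\mapsto v([k])$. This traces the least concave majorant and proves (a).

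For (b), $Q=\mathrm{clip}_\varrho(P)$ lies in the ball, so it satisfies (F1). If $Q=u$, then (F2) is trivial. Otherwise, each nonempty proper upper level set $B$ of $Q$ contains all lowered classes and no raised class. Hence $Q(B)=P(B)-\varrho=v(B)$. Lemma A.1 gives $Q=Q^\star$. ∎

### A.5 Proof of Theorem 3.3

We reduce from Clique and Subset Sum, which are NP-complete [13].

**Part (a), Step 1: A weighted family of sets.**

Let $(\mathcal V,\mathcal E)$ be a graph and let $2\le k\le|\mathcal V|$. Add a set $C$ of $\lceil(q-1)k\rceil$ new points. Put
$$U=C\cup\mathcal V,\qquad t_*=|C|+k,\qquad t_0=(q-1)t_*/q\le|C|.$$
The function $F(t)=(t-t_0)t^{-q}$ has derivative $(q-1)(t_*-t)t^{-q-1}$. Hence every positive integer $t\ne t_*$ satisfies
$$F(t_*)-F(t)\ge\xi:=\frac{q-1}{2(t_*+1)^{\lceil q\rceil+1}} .$$
Form a family with the following members:

- $C$, with weight $|C|-t_0$;
- $C\cup\{i\}$ for $i\in\mathcal V$, with weight $1$;
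- $C\cup e$ for $e\in\mathcal E$, with weight $\xi'=\xi/(|\mathcal E|+1)$.

Let $f(B)$ be the total weight of the members contained in $B\subseteq U$. It vanishes unless $B=C\cup S$ with $S\subseteq\mathcal V$. In that case
$$f(B)|B|^{-q}=F(|B|)+\xi'\,e(S)|B|^{-q},$$
where $e(S)$ counts the edges inside $S$. The last term is below $\xi$. Thus the maximizers are exactly the sets $C\cup S$ in which $|S|=k$ and $e(S)$ is as large as possible. Let $J\ge F(t_*)>0$ be the maximum.

**Step 2: The references.**

Put $\tau=\min(1-\varrho,\varrho/|U|)$ and $\zeta=\tau/f(U)$. Add $D$ dummy classes, where $D$ exceeds both the size of the family and $1/\{\zeta F(t_*)\}$. For fixed $q$ and $\varrho$, a polynomially bounded $D$ suffices. Thus $K=|U|+D$.

Each member $E$ of the family gives one reference, with probability proportional to its weight. This reference spreads mass $\varrho+\tau$ uniformly over $E$, and the remaining mass uniformly over the dummies. A proper subset of $E$ has mass at most $\varrho+\tau-\varrho/|U|\le\varrho$. Hence a set $A\subsetneq[K]$ containing $d$ dummies satisfies
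$$v(A)\le\zeta f(A\cap U)+d/D,$$
with equality if $d=0$. If $d\ge1$, then $1/D<\zeta J$ gives
$$v(A)<\zeta J(|A\cap U|^q+d)\le\zeta J|A|^q.$$
Also $v([K])=1<\zeta JK^q$. So $v(A)|A|^{-q}$ has exactly the maximizers found in Step 1.

By (A3), one of the sets $S_1,\dots,S_K$ obtained by sorting an optimal action is such a maximizer. The graph has a $k$-clique if and only if one of these sets meets $\mathcal V$ in a $k$-clique.

**Part (b).**

Let $s_1,\dots,s_h$, with $h\ge2$, and the target $S$ be positive integers. Choose an integer $b>h(1+S+\sum_is_i)$. For $i\in[h]$ and $z\in\{0,1\}$, put
$$X=S+\sum_{i=1}^hb^i,\qquad x_{i,z}=b^i+zs_i,\qquad t_{i,z}=\frac{x_{i,z}+X}{(h+1)X}\in\Big(\frac1{h+1},1\Big).$$
Take $1\le l\le h$ of the $t_{i,z}$, with repetitions allowed. They sum to $1$ exactly when the corresponding $x_{i,z}$ sum to $(h+1-l)X$. No carries occur in base $b$, so each index $i$ must be used $h+1-l$ times. This forces $l=h$, and the units digit then requires the selected $s_i$ to sum to $S$. Such a selection therefore exists if and only if the Subset Sum instance is solvable.

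Let $K=h+1$, $\beta=(1-\varrho)/h$ and $P=(\varrho+\beta,\beta,\dots,\beta,0)$. Define a continuous nondecreasing piecewise linear $g$ as follows. It is zero on $[0,1/K]$ and then rises linearly to meet the diagonal at the smallest $t_{i,z}$. Between consecutive points $t_{i,z}$, it stays constant up to the midpoint and then rises linearly to the diagonal. It is constant after the last point. Thus $g(t)\le t$, with equality exactly at $0$ and at the $t_{i,z}$.

Take $\mathcal T=1-g$. By Appendix A.4 we may restrict to decreasing $\psi$. Then $g(\psi_K)=0$, and (4) gives
$$r(\psi)=1-\beta\sum_{j\le h}g(\psi_j).$$
Hence $V=1-\beta$ if and only if the Subset Sum instance is solvable. ∎

### A.6 Proof of Theorem 3.4

**Part (a).** Put $\theta=\mathcal T'(1)/\mathcal T'(0)\in[0,1]$. A continuous convex–concave function on a product of compact convex sets has a saddle point [14]. Hence $e_k$ is optimal if and only if some $Q\in\Gamma_\epsilon(P)$ has both of the following properties.

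1. $Q$ maximizes $\langle Q,\mathcal T(e_k)\rangle$ over the ball. Since $\mathcal T(0)>\mathcal T(1)$, this means that $Q$ minimizes $Q_k$.
2. $e_k$ minimizes $\langle Q,\mathcal T(\cdot)\rangle$. Differentiating toward each $e_j$ shows that this means $Q_j\le\theta Q_k$ for all $j\ne k$.

The minimum in the first property is $(P_k-\mu_k)_+$, and the second forces $Q_k>0$. So if $P_k\le\mu_k$, then $e_k$ is not optimal, and (6) fails as well.

If $P_k>\mu_k$, the minimizers of $Q_k$ are exactly the vectors obtained by moving mass $\mu_k$ from $k$ into $\mathcal N_k$, which exhausts the budget. One of them has the second property if and only if two conditions hold. Every $P_j$ with $j\ne k$ must be at most $\theta(P_k-\mu_k)$, and the labels in $\mathcal N_k$ must have total room at least $\mu_k$ below that level. This is (6).

**Part (b).** Suppose $c$ is discrete and $\varrho<1$. Every $Q$ in the ball has $H_{\mathcal T}(Q)\le V=H_{\mathcal T}(Q^\star)$, and $Q^\star$ lies in the ball by Corollary 3.2(b). For $\varrho\ge1$, use $H_{\mathcal T}(Q)\le\mathcal T(1/K)=H_{\mathcal T}(u)$.

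Conversely, suppose a common maximizer always exists. For the convex loss $\mathcal T_k(t)=(1-kt)_+$, the quantity $1-H_{\mathcal T_k}(Q)$ is the sum of the $k$ largest entries of $Q$. Number the labels arbitrarily and take $P_1>\dots>P_K>0$. Choose $\epsilon$ so small that every vector in the ball is positive and has the same strict order.

A common maximizer then minimizes both $Q_1$ and $Q([K-1])$. The first requirement forces its transport plan to spend the whole budget moving mass from label $1$ to $\mathcal N_1$. The second forces all moved mass to arrive at label $K$. Thus $K\in\mathcal N_1$. Since the numbering was arbitrary, each label is equidistant from all the others. By symmetry, $c$ is constant off the diagonal. ∎

### A.7 Proof of Theorem 3.5

**Step 1: Identity (8).**

For fixed $\lambda$, the empirical objective in (2) is linear in the references, so they can be replaced by the $\bar P_i$. If every action has oscillation at most $\lambda$, this objective equals $\lambda\varrho+\sum_i\omega_i\langle\bar P_i,\mathcal T(\psi(\mathbf x_i))\rangle$. This gives "$\le$" in (8).

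For the reverse inequality, take $\psi\in\Delta$ with finite losses and put $a=\min_j\psi_j$. It suffices to find $\psi'$ with $\mathrm{osc}(\psi')\le\lambda$ and
$$\mathcal T(\psi'_j)\le\max\{\mathcal T(\psi_j),\mathcal T(a)-\lambda\}\quad\text{for all }j.$$
If $\mathrm{osc}(\psi)\le\lambda$, take $\psi'=\psi$. Otherwise choose $b\ge a$ with $\mathcal T(b)=\mathcal T(a)-\lambda$. If $b\le1/K$, take $\psi'=u$. If $b>1/K$, take any $\psi'\in\Delta$ with $\min(\psi_j,b)\le\psi'_j\le b$. One exists because $\sum_j\min(\psi_j,b)\le1<Kb$, and its entries lie in $[a,b]$.

The right side of (8) minimizes a lower semicontinuous function of $\lambda$ and the actions over a closed set. The term $\lambda\varrho$ allows us to bound $\lambda$, so the minimum is attained.

**Step 2: Part (a).**

Drop the index $i$ and write $Q^s=\mathrm{clip}_s(\bar P)$. A strictly convex nonincreasing $\mathcal T$ is strictly decreasing. So a minimizer $\psi^s$ vanishes where $Q^s$ does, and it is unique. Exchanging coordinates shows that it is ordered like $Q^s$.

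The map $s\mapsto\psi^s$ is continuous. Indeed, $Q^s$ is continuous in $s$. By lower semicontinuity, any limit point of $\psi^{s'}$ as $s'\to s$ does at least as well against $Q^s$ as every positive action. Positive actions approach the minimum, so the limit point is $\psi^s$. Since $\psi^s=u$ at $s=\mathrm{TV}(\bar P,u)$, the intermediate value theorem provides the required $s$.

Fix this $s$. Clipping moves mass $s$ from classes where $\psi^s$ is largest to classes where it is smallest. Therefore
$$\langle Q^s,\mathcal T(\psi^s)\rangle=\langle\bar P,\mathcal T(\psi^s)\rangle+s\lambda.$$
For any $\lambda'\ge0$ and any $\psi$ with $\mathrm{osc}(\psi)\le\lambda'$,
$$\langle\bar P,\mathcal T(\psi)\rangle\ge\langle Q^s,\mathcal T(\psi)\rangle-s\lambda'\ge\langle\bar P,\mathcal T(\psi^s)\rangle+s(\lambda-\lambda').$$
Taking $\lambda'=\lambda$ shows that $\psi^s$ solves (7). In general we obtain $\phi_i(\lambda')\ge\phi_i(\lambda)+s_i(\lambda-\lambda')$. Summing with weights $\omega_i$ proves the last assertion of (a).

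**Step 3: Part (b).**

We use the edge argument from reverse convex programming [15]. Let $g=\mathcal T(0)-\mathcal T$. We may assume that $\bar P$ is decreasing and $0<\lambda\le g(1)$. Let $h=g^{-1}$, extended by the value $1$ beyond $g(1)$. Then $h$ is continuous, concave and nondecreasing. Consider
$$\Pi=\big\{a\mathbf 1_{[K]}+\lambda z:\ 0\le a\le g(1),\ z\in\mathrm{conv}(\mathbf 1_{[0]},\dots,\mathbf 1_{[K-1]})\big\},$$
the product of a segment and a simplex. It contains $g(\psi)$ for every decreasing $\psi$ feasible in (7).

Conversely, let $y\in\Pi$ satisfy $\sum_jh(y_j)=1$. Then $y_1\le g(1)$, since otherwise $y_K=0$ and so $y_1\le\lambda\le g(1)$. Hence $h(y)$ is feasible and $g(h(y))=y$. If instead $\sum_jh(y_j)<1$, we can raise $a$ until the sum is $1$, and this strictly increases $\langle\bar P,y\rangle$.

Let $w$ be the maximum of $\langle\bar P,g(\psi)\rangle$ over feasible $\psi$. It is attained by a decreasing $\psi$. The concave function $\sum_jh(y_j)$ attains its minimum over the slice $\Pi\cap\{\langle\bar P,y\rangle=w\}$ at a vertex $y$. This minimum is at most $1$, and by the preceding paragraph it cannot be smaller. So $h(y)$ solves (7).

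A vertex of the slice lies on an edge of $\Pi$, and $a=g(1)$ is impossible. Either $z=\mathbf 1_{[k]}$ for some $k$, or $a=0$ and $z$ lies between two such vectors. In both cases $y$, and hence $h(y)$, has at most two distinct positive entries.

**Step 4: Part (c).**

The feasible actions in (7) are the vectors $\psi=z+(1-\sum_jz_j)u$ with $0\le z_j\le\lambda$ and $\sum_jz_j\le1$. For these,
$$\langle\bar P_i,\mathcal T(\psi)\rangle=1-\frac1K-\sum_jz_j\Big(\bar P_{i,j}-\frac1K\Big).$$
It is optimal to assign $\min[\lambda,\{1-(l-1)\lambda\}_+]$ to the $l$th most probable class if its probability exceeds $1/K$, and $0$ otherwise. At most $K-1$ classes have probability above $1/K$.

The objective in (8) is therefore piecewise linear in $\lambda$, with breakpoints among $1,\frac12,\dots,\frac1{K-1}$, and it is increasing for $\lambda\ge1$. Its minimum is attained at $0$ or at one of these points. At $\lambda=0$ its value is $1-1/K$, with action $u$. At $\lambda=1/k$ its value is $1-1/K-(G_k-\varrho)/k$, with $z=\mathbf 1_{A_{i,k}}/k$. This gives the stated classifier. ∎
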